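\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ONE}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Regenerative Ulam-von Neumann Algorithm:\\
A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem of Ghosh, Horesh,
Kalantzis, Lu, and Nowicki for the regenerative Ulam-von Neumann estimator of a
matrix inverse. The estimator is built from $d^2$ families of overlapping cycles
of one Markov chain, and the difficulty is the dependence between the families.
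We observe that whenever the chain follows a fixed path through all of its
states, the matrix of running weights is left at the same value. The algorithm
as a whole therefore regenerates, and a single second moment bound reduces the
theorem to the case of independent, identically distributed summands. The proof
covers every initial distribution, periodic chains, and unbounded cycle weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) matrix inversion estimates the entries of
$C=(I-A)^{-1}$ by averaging weights along a random walk on the row indices of a
$d\times d$ matrix $A$. The idea is due to Ulam and von Neumann~\cite{FL}.
Ghosh, Horesh, Kalantzis, Lu, and Nowicki~\cite{GHKLN} introduced a regenerative
version, which runs one long walk and averages, for each pair $(i,j)$, the
weights of successive passages from $i$ to $j$. Their main theorem is a central
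limit theorem (CLT) for the estimate $\widehat C^K$ after $K$ transitions: the
$d^2$ entries of $\sqrt K(\widehat C^K-C)$ are asymptotically jointly normal.

In this paper we prove that theorem by an elementary argument. For one pair
$(i,j)$ the passages are independent and identically distributed (i.i.d.).
Passages of different pairs overlap, however, and when the walk returns to a
given state some of them are in progress, carrying weights from the past. We cut
the walk at times when the weights being carried are always the same.

The contributions are the following.
\begin{itemize}
\item {\bf Regeneration:} One fixed path resets the whole matrix of running
weights (Lemma~\ref{lem:reset}). This splits a run of the algorithm into i.i.d.\
blocks, whose contributions have a finite second moment
(Lemma~\ref{lem:moment}).
\item {\bf Analysis:} The main CLT (Theorem~\ref{thm:main}) follows from the
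strong law of large numbers and the CLT for a random number of i.i.d.\ terms. No
result of~\cite{GHKLN} and no CLT for dependent variables is used.
\end{itemize}

\textbf{Related work.} The only earlier proof known to us is the original
one~\cite[Section~4 and Appendix~A]{GHKLN}. It treats the cycle counts through a
Markov chain on the symmetric group and a CLT for geometrically ergodic chains.
It treats the cumulative weights through a covariance decay estimate and a CLT
for weakly dependent vectors, proved by the Lindeberg method with Bernstein
blocks. The two limits are then combined by a random index argument. Here
Lemmas~\ref{lem:reset} and~\ref{lem:moment} replace both developments. Their
closest antecedent is also in~\cite{GHKLN}, where it is shown that the pattern
of zeros of the running weights forgets its initial value once every state has
been visited. What we add is that, along a prescribed path, the weights
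themselves are determined, and that this suffices for the CLT.

The remaining ideas are classical. An input that drives a system to a fixed
state is a synchronizing word in automata theory~\cite{Cerny}, and a renovating
event for stochastic recursions~\cite{Borovkov}. Deriving a CLT by cutting a
chain at its returns to one state is the method of Doeblin~\cite{Doeblin}; see
also~\cite{Smith,Chung,Janson}. Linearizing a function of block averages is
standard in regenerative simulation, e.g., see~\cite{GI}. Other estimators that
use several regeneration sequences of one process are studied in~\cite{CN}.

\textbf{Organization.} Section~\ref{sec:setting} fixes the assumptions.
Section~\ref{sec:alg} recalls the algorithm and computes the means of its cycle
weights. Section~\ref{sec:analysis} proves the CLT, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} We write $[d]=\{1,\ldots,d\}$, $\rho(\cdot)$ for the spectral
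radius, $\ONE_{[\cdot]}$ for an indicator, and $\Rightarrow$ for convergence in
distribution. Matrices and pairs of matrices are identified with the vectors of
their entries, and $\|\cdot\|$ is the sum of the absolute values of the entries.
The centered normal law with covariance matrix $M$, possibly singular, is
$\mathcal N(0,M)$.

\section{MCMC matrix inversion (setting and assumptions)}
\label{sec:setting}

Let $A\in\Real^{d\times d}$ satisfy $\rho(A)<1$, and put $C=(I-A)^{-1}$. Let $P$
be an irreducible transition matrix on $[d]$ such that $P_{i,j}>0$ exactly when
$A_{i,j}\ne0$. Let $X(0),X(1),\ldots$ be a Markov chain with transition matrix
$P$ and any initial distribution; $\ex_i$ denotes expectation when $X(0)=i$. The
$t$-th transition has the non-zero weight
\[
w_t=\frac{A_{X(t-1),X(t)}}{P_{X(t-1),X(t)}}.
\]
As in~\cite{GHKLN}, we assume the convergence criterion of Ji, Mascagni, and
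Li~\cite{JML} for the classical algorithm (see also~\cite{WG}):
\begin{equation}
\label{eq:criterion}
\rho(H)<1,\qquad\text{where}\quad
H_{i,j}=\begin{cases}(A_{i,j})^2/P_{i,j}&\text{if }P_{i,j}>0,\\
0&\text{otherwise.}\end{cases}
\end{equation}

\begin{remark}
In~\cite{GHKLN} the numerator in~\eqref{eq:criterion} is printed as
$[A^2]_{i,j}$. It has to be read as the square of the entry, because with the
matrix square the CLT is false. Indeed, let
$A=\left(\begin{smallmatrix}-1.1&-1\\1&1.1\end{smallmatrix}\right)$ and
$P_{i,j}=|A_{i,j}|/2.1$. Then $A^2=0.21I$, so that reading of the criterion
holds, and $C_{1,1}=-0.1/0.79<0$. But every first return path from state $1$ to
itself has negative weight, so the estimate~\eqref{eq:output} of $C_{1,1}$ is
always positive.
\end{remark}

\section{The regenerative algorithm: cycles and their weights}
\label{sec:alg}

\subsection{Description of the algorithm}

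The algorithm of~\cite{GHKLN} stores three $d\times d$ matrices, all initially
zero: running weights $\Lambda$, cumulative weights $\Sigma$, and counts
$\Gamma$. Iteration $t=1,2,\ldots$ samples $X(t)$ and does the following.
\begin{enumerate}
\item[(a)] Replace each zero in row $X(t-1)$ of $\Lambda$ by one.
\item[(b)] Multiply $\Lambda$ by $w_t$.
\item[(c)] For $j=X(t)$ and each $i$ with $\Lambda_{i,j}\ne0$, add
$\Lambda_{i,j}$ to $\Sigma_{i,j}$ and one to $\Gamma_{i,j}$.
\item[(d)] Set column $X(t)$ of $\Lambda$ to zero.
\end{enumerate}
Let $\Lambda^t,\Sigma^t,\Gamma^t$ be the values after iteration $t$, and let
$S^t=(\Sigma^t,\Gamma^t)\in\Real^{2d^2}$. The estimate after $K$ transitions is
\begin{equation}
\label{eq:output}
\widehat C^K=\Phi(S^K),\qquad
\Phi(\Sigma,\Gamma)_{i,j}=\ONE_{[i=j]}
+\frac{\Sigma_{i,j}/\Gamma_{i,j}}{1-\Sigma_{j,j}/\Gamma_{j,j}}.
\end{equation}
If a denominator vanishes, $\widehat C^K$ may be given any value. We will see
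that almost surely (a.s.) this happens for only finitely many $K$.

\subsection{Moments of the cycle weights}

For $s\ge0$ and $j\in[d]$, define the weight from time $s$ to the next visit to
$j$ by
\[
\alpha^j_s=w_{s+1}\cdots w_\tau,\qquad \tau=\min\{t>s: X(t)=j\}.
\]
Say that an \emph{$(i,j)$-cycle opens} at time $s$ if $X(s)=i$ and
$\Lambda^s_{i,j}=0$. Since no weight is zero, steps (a)--(d) give
$\Lambda^t_{i,j}=w_{s+1}\cdots w_t$ for $s<t<\tau$. At time $\tau$ the cycle
\emph{closes}: $\alpha^j_s$ is added to $\Sigma_{i,j}$, one is added to
$\Gamma_{i,j}$, and $\Lambda_{i,j}$ returns to zero.

The identity in the next lemma is the basis of the algorithm in~\cite{GHKLN}. We
derive it by conditioning on the first step.

\begin{lemma}
\label{lem:cycle}
The number $b=\max_{i,j}\ex_i[(\alpha^j_0)^2]^{1/2}$ is finite. The means
$F_{i,j}=\ex_i[\alpha^j_0]$ satisfy $F_{j,j}\ne1$ and
\[
C_{i,j}=\ONE_{[i=j]}+\frac{F_{i,j}}{1-F_{j,j}}.
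\]
\end{lemma}

\begin{proof}
Summing over the paths of length $k$ and using~\eqref{eq:criterion},
\[
\ex_i[(\alpha^j_0)^2]\le\sum_{k\ge1}\ex_i[(w_1\cdots w_k)^2]
=\sum_{k\ge1}\sum_{l\in[d]}[H^k]_{i,l}<\infty.
\]
Conditioning on $X(1)$ gives
\[
F_{i,j}=A_{i,j}+\sum_{l\ne j}A_{i,l}F_{l,j}=[AF]_{i,j}+(1-F_{j,j})A_{i,j}.
\]
Thus column $j$ of $(I-A)F$ is $1-F_{j,j}$ times column $j$ of $A$. Multiplying
by $C$ and using $CA=C-I$, we get $F_{i,j}=(1-F_{j,j})(C_{i,j}-\ONE_{[i=j]})$.
The case $i=j$ rules out $F_{j,j}=1$.
\end{proof}

Because $X$ is finite and irreducible, the successive opening times of the
$(i,j)$-cycles are a.s.\ finite stopping times. At each of them the chain is at
$i$ and the previous $(i,j)$-cycle has closed. By the strong Markov property the
weights of these cycles are i.i.d.\ with mean $F_{i,j}$, and the strong law of
large numbers yields
\begin{equation}
\label{eq:ratio}
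\Gamma^K_{i,j}\to\infty\qquad\text{and}\qquad
\Sigma^K_{i,j}/\Gamma^K_{i,j}\to F_{i,j}\qquad\text{a.s.}
\end{equation}

\section{Probabilistic analysis of the estimator}
\label{sec:analysis}

We first state a joint limit theorem for the cumulative weights and the counts,
and then deduce the main theorem from it.

\begin{theorem}
\label{thm:joint}
Under the assumptions of Section~\ref{sec:setting}, there are a vector
$\mu=(\bar\Sigma,\bar\Gamma)\in\Real^{2d^2}$ and a covariance matrix $M$ such
that, as $K\to\infty$,
\[
S^K/K\to\mu\quad\text{a.s.},\qquad
\sqrt K\,(S^K/K-\mu)\Rightarrow\mathcal N(0,M).
\]
\end{theorem}

\begin{proof}
See Sections~\ref{sec:reset} and~\ref{sec:joint}.
\end{proof}

The next statement is the main theorem of~\cite{GHKLN}.\footnote{It is
Theorem~4.3 of the revised version and Theorem~4.1 of an earlier one. The size
of the covariance matrix is misprinted there as $d\times d$.} The invertibility
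of $A$ and the aperiodicity of $P$, which are assumed there, are not needed.

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, there is a symmetric
positive semi-definite $d^2\times d^2$ matrix $M_C$ such that
\[
\sqrt K\,(\widehat C^K-C)\Rightarrow\mathcal N(0,M_C)
\qquad\text{as }K\to\infty.
\]
\end{theorem}

\begin{proof}
Every entry of $\bar\Gamma$ is positive; this is~\eqref{eq:positive}, obtained
in the proof of Theorem~\ref{thm:joint}. Comparing $S^K/K\to\mu$
with~\eqref{eq:ratio} then gives $\bar\Sigma_{i,j}/\bar\Gamma_{i,j}=F_{i,j}$. By
Lemma~\ref{lem:cycle}, no denominator of $\Phi$ vanishes near $\mu$, and
$\Phi(\mu)=C$. Let $J$ be the Jacobian matrix of $\Phi$ at $\mu$. Since $\Phi$
depends only on ratios, $\widehat C^K=\Phi(S^K/K)$, and so a.s.
\[
\sqrt K\,(\widehat C^K-C)=(J+o(1))\,\sqrt K\,(S^K/K-\mu).
\]
Theorem~\ref{thm:joint} and Slutsky's theorem give the claim with
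$M_C=JMJ^\top$.
\end{proof}

\subsection{Regeneration of the matrix $\Lambda$}
\label{sec:reset}

Put $Y(t)=(X(t),\Lambda^t)$. Steps (a)--(d) express both $Y(t)$ and
$S^t-S^{t-1}$ as fixed functions of $Y(t-1)$ and $X(t)$. In particular, $Y$ is a
time-homogeneous Markov chain on the countable set of pairs that the algorithm
can reach.

\begin{lemma}
\label{lem:reset}
There are a state $y^*=(x^*,\Lambda^*)$ and constants $c<\infty$ and
$\theta\in(0,1)$ such that, from every initial state of $Y$, the time
$T=\min\{t\ge1:Y(t)=y^*\}$ satisfies $\pr[T>s]\le c\,\theta^s$ for all $s\ge0$.
\end{lemma}

\begin{proof}
By irreducibility, there is a path $x_1,\ldots,x_m$ that visits every state and
whose transitions have positive probability. Suppose that $X$ follows this path
at times $t+1,\ldots,t+m$. For each $j$, step (d) erases column $j$ of $\Lambda$
when the path reaches $j$. Every later update of that column depends only on the
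column itself and on the transition being made. Hence $\Lambda^{t+m}$ is a
matrix $\Lambda^*$ determined by $x_1,\ldots,x_m$ alone. Set
$y^*=(x_m,\Lambda^*)$.

From any state, with positive probability, $X$ enters $x_1$ at one of the next
$d$ steps and then follows the path. Let $\epsilon>0$ be the least of these $d$
probabilities. Then $\pr[T\le d+m]\ge\epsilon$ from every state of $Y$, and the
Markov property gives $\pr[T>k(d+m)]\le(1-\epsilon)^k$ for all $k\ge1$.
\end{proof}

\begin{lemma}
\label{lem:moment}
If the algorithm is started from $Y(0)=y^*$, then $T$ and
$V=\sum_{t=1}^T\|S^t-S^{t-1}\|$ have finite second moments.
\end{lemma}

\begin{proof}
For $T$ this follows from Lemma~\ref{lem:reset}. The counts contribute at most
$dT$ to $V$. Each term added to $\Sigma_{i,j}$ up to time $T$ comes either from
the one cycle that may be in progress at time $0$, or from a cycle that opens at
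a time $s<T$. At most one $(i,j)$-cycle opens at each time. So $\Sigma_{i,j}$
contributes at most
\begin{equation}
\label{eq:bound}
|\Lambda^*_{i,j}|\,|\alpha^j_0|+\sum_{s\ge0}\ONE_{[T>s]}\,|\alpha^j_s|.
\end{equation}
The event $\{T>s\}$ is determined by $X(0),\ldots,X(s)$, so the Markov property
at time $s$ and Lemma~\ref{lem:cycle} give
\[
\ex\big[\ONE_{[T>s]}(\alpha^j_s)^2\big]\le b^2\,\pr[T>s]\le b^2c\,\theta^s.
\]
By Minkowski's inequality, the $L^2$ norm of~\eqref{eq:bound} is at most
$b\,|\Lambda^*_{i,j}|+b\sqrt c\,\sum_{s\ge0}\theta^{s/2}<\infty$.
\end{proof}

\subsection{Central Limit Theorem~\ref{thm:joint} for the pair $(\Sigma,\Gamma)$}
\label{sec:joint}

We use the classical CLT for a random number of i.i.d.\ terms.

\begin{theorem}[Anscombe~\cite{Anscombe}, R\'enyi~\cite{Renyi}; see
{\cite[Chapter~1, Theorem~3.1]{Gut}}]
\label{thm:anscombe}
Let $U_1,U_2,\ldots$ be i.i.d.\ random vectors with mean zero and finite second
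moment. Let $\nu(K)$ be non-negative random integers, not necessarily
independent of the $U_n$, such that $\nu(K)/K$ converges in probability to a
constant $a\in(0,\infty)$. Then
$K^{-1/2}\sum_{n=1}^{\nu(K)}U_n\Rightarrow\mathcal N(0,a\,\cov(U_1))$.
\end{theorem}

The references treat scalars. The vector form follows by applying the scalar one
to each linear functional (the Cram\'er--Wold device).

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $T_0<T_1<\cdots$ be the times at which $Y$ visits $y^*$. They are a.s.\
finite by Lemma~\ref{lem:reset}. For $n\ge1$ set
\[
L_n=T_n-T_{n-1},\qquad R_n=S^{T_n}-S^{T_{n-1}},\qquad
V_n=\sum_{t=T_{n-1}+1}^{T_n}\|S^t-S^{t-1}\|.
\]
By the strong Markov property of $Y$, the triples $(L_n,R_n,V_n)$ are i.i.d.
Their second moments are finite by Lemma~\ref{lem:moment}, as $\|R_n\|\le V_n$.
Define
\[
\ell=\ex[L_1],\qquad \mu=(\bar\Sigma,\bar\Gamma)=\ex[R_1]/\ell,\qquad
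U_n=R_n-L_n\mu,
\]
so that $\ex[U_n]=0$. The increments of $\Gamma_{i,j}$ over the blocks are
non-negative and, by~\eqref{eq:ratio}, not a.s.\ zero. Therefore
\begin{equation}
\label{eq:positive}
\bar\Gamma_{i,j}>0\qquad\text{for all }i,j\in[d].
\end{equation}

Let $\nu=\nu(K)$ be the number of $n\ge1$ with $T_n\le K$. For $K\ge T_0$ we
have $T_\nu\le K<T_{\nu+1}$. The strong law gives $T_n/n\to\ell$, and hence
$\nu(K)/K\to1/\ell$ a.s. Splitting the run at $T_0$ and $T_\nu$,
\[
\Big\|S^K-K\mu-\sum_{n=1}^{\nu}U_n\Big\|
\le\|S^{T_0}-T_0\mu\|+Z_{\nu+1},\qquad Z_n:=V_n+L_n\|\mu\|.
\]
The first term on the right does not depend on $K$. For every $\delta>0$ we have
$\sum_{n\ge1}\pr[Z_n^2>\delta n]\le\ex[Z_1^2]/\delta<\infty$, so
$Z_n=o(\sqrt n)$ a.s.\ by the Borel--Cantelli lemma. Consequently
\begin{equation}
\label{eq:expansion}
S^K-K\mu=\sum_{n=1}^{\nu(K)}U_n+o(\sqrt K)\qquad\text{a.s.}
\end{equation}
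The strong law now gives $S^K/K\to\mu$ a.s., and Theorem~\ref{thm:anscombe}
gives the normal limit with $M=\cov(U_1)/\ell$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We record two by-products.

\begin{remark}
The two marginals of Theorem~\ref{thm:joint} are the separate CLTs for $\Gamma$
and $\Sigma$ in~\cite{GHKLN}, with one correction: the limit of
$\Sigma^K_{i,j}/K$ is $\bar\Gamma_{i,j}F_{i,j}$, in place of the
$\bar\Gamma_{i,j}C_{i,j}$ stated there.
\end{remark}

\begin{remark}
The implementation in~\cite{GHKLN} halts at the first time $K_N$ at which
$\min_{i,j}\Gamma^K_{i,j}$ reaches a prescribed integer $N$. Let
$\gamma=\min_{i,j}\bar\Gamma_{i,j}>0$. Since $K_N\ge N$,
Theorem~\ref{thm:joint} gives $N/K_N\to\gamma$ a.s., and so
$\nu(K_N)/N\to1/(\gamma\ell)$. The expansion~\eqref{eq:expansion} holds a.s., so
it may be evaluated at $K=K_N$. Theorem~\ref{thm:anscombe} and the linearization
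of $\Phi$ then give
$\sqrt N\,(\widehat C^{K_N}-C)\Rightarrow\mathcal N(0,\gamma M_C)$ as
$N\to\infty$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

This paper derived the CLT for the regenerative Ulam-von Neumann estimator from
a regeneration state shared by all $d^2$ entries. The spectral assumptions
entered only through the invertibility of $I-A$ and the bound $b<\infty$, so
they can be replaced by these two conditions. The visits to $y^*$ are a device
of the proof: they may be very rare, and the algorithm never has to detect them.
For the same reason, the argument is not designed to give a useful rate of
convergence to the normal law.

\end{document}
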